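# Certifying Quantum Coin Flipping below Bias 1/4 with Subpopulation Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum communication lets two distrustful parties flip a coin that neither of them fully controls. Long protocols approach the optimal bias $1/\sqrt2-1/2\approx0.2071$, but the best short protocols have had bias $1/4$ since 2001. After a computer search through more than $10^{16}$ candidates, Nayak, Sikora and Tunçel conjectured that no protocol in their bit-commitment family has bias below $1/4$. In this paper, we disprove the conjecture with an explicit eight-message protocol of bias below $0.24973$. Our tool is the subpopulation decomposition of the Hellinger distance, which Kang et al. used to certify the fairness of classifiers. We split the executions of a protocol into subpopulations so that one cheater loses an amount determined by the distance from a table to the product distributions, while the other cheater gains nothing. We then apply the decomposition outside the family, and obtain bias below $0.24765$ with five messages and at most $0.245625$ with seven. Finally, we prove that every protocol in the family has bias above $0.2225$, so the family cannot approach the optimum with any number of rounds.

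## 1 Introduction

Coin flipping is a basic task of two-party cryptography [5]. Alice and Bob want a common random bit, and each wants protection from a partner who prefers one of the outcomes. Without computational assumptions, every classical protocol lets some party force some outcome. Quantum protocols avoid this [1]. Ambainis [2] and Spekkens and Rudolph [16] gave three-message protocols in which a cheater succeeds with probability at most $3/4$, that is, with bias $1/4$.

Kitaev [10] proved that the bias is always at least $1/\sqrt2-1/2$, and Chailloux and Kerenidis [6] showed that this value can be approached. However, their construction calls a weak coin flipping protocol of small bias, and such protocols are long and intricate. Nayak, Sikora and Tunçel [14] therefore looked for a simple protocol with bias below $1/4$. In the family they studied, both parties commit to random bits over several rounds and then open them. Their search found no improvement, and they conjectured that the family contains none.

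In this work, we refute the conjecture using an idea from fairness certification. Kang et al. [8] decompose the Hellinger distance over subpopulations indexed by a sensitive attribute and a label. They write a distribution with equal base rates as a product $k_sr_y$, so that its affinity with a given table $p$ becomes $\sum_{s,y}\sqrt{p_{s,y}k_sr_y}$. If $p$ is not a product, this affinity stays below one, and their certification problem is infeasible at small radii.

We turn that gap into security. Each party first sends a *flag* that is independent of its bit, and the two flags select a subpopulation of executions. Within every subpopulation, the two cheating probabilities add up to $3/2$. We make Bob's table of cheating probabilities a product, so that seeing Alice's flag is useless to him. Alice's table is then not a product. Her best attack turns out to be governed by its affinity with the nearest product, so the sum drops below $3/2$.

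**Technical Contributions.**

1. We define a family of flagged commitment protocols and compute all of their cheating probabilities exactly (Thm. 1).
2. We disprove the conjecture of [14] with an eight-message protocol built from qubits and qutrits (Thm. 2).
3. We give explicit protocols with five and seven messages whose biases are at most $184/743$ and $393/1600$ (Thm. 3).
4. We prove that every protocol in the family of [14] has bias above $0.2225$ (Thm. 4).

**Related Work.** Coin flipping from bit commitment was studied in [2, 9, 16]. The search in [14] covered protocols with four and six messages, and that paper also proves a lower bound of $0.2487$ for a class of four-message protocols. Its companion [15] shows that no member of the family attains Kitaev's bound, but gives no uniform gap. With an unrestricted number of messages, the reduction of [6] and the weak coin flipping protocols of [13, 3, 4] give a smaller bias than ours. Weak coin flipping with bias $\epsilon$, however, needs $\exp(\Omega(1/\sqrt\epsilon))$ rounds [11]. Running a classical protocol in superposition and verifying it at the end appears in Mochon's weak coin flipping protocols [12]. Our lower bound adapts a classical inequality of Hänggi and Wullschleger [7]. Our results go beyond this work in three ways: 1) the barrier of $1/4$ is broken inside the family of [14], 2) to our knowledge, no earlier protocol of comparable length breaks it, and 3) the gap to Kitaev's bound holds uniformly over all dimensions and numbers of rounds.

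## 2 Coin Flipping Based on Bit Commitment

In this section, we define the protocols and state the two problems that we solve.

**Notations.** For nonnegative vectors $p,q$ on a finite set, let $\mathrm{Aff}(p,q)=\sum_x\sqrt{p(x)q(x)}$ and $F(p,q)=\mathrm{Aff}(p,q)^2$. For distributions, $\mathrm{Aff}=1-H^2$, where $H$ is the Hellinger distance. To a distribution $p$ we attach the two-register state
$$|p\rangle=\sum_x\sqrt{p(x)}\,|x\rangle|x\rangle ,$$
and we call its registers the two *copies* of $x$. We write $[S]=\{1,\dots,S\}$ and $(\cdot)_+=\max\{\cdot,0\}$.

**Definition 1 (Bias).** In a strong coin flipping protocol, each party outputs $0$, $1$ or abort. Two honest parties output the same uniformly random bit. Let $P_{A,o}$ be the supremum, over all quantum strategies of Alice, of the probability that an honest Bob outputs $o$. Define $P_{B,o}$ symmetrically. The *bias* is $\max\{P_{A,0},P_{A,1},P_{B,0},P_{B,1}\}-1/2$.

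**Definition 2 (Commitment Protocol [14]).** The parameters are distributions $\alpha_0,\alpha_1$ on strings $x=(x_1,\dots,x_n)$ and $\beta_0,\beta_1$ on strings $y=(y_1,\dots,y_n)$, over finite alphabets.

1. Alice draws a uniform bit $a$ and prepares $|\alpha_a\rangle$. Bob draws a uniform bit $b$ and prepares $|\beta_b\rangle$.
2. For $i=1,\dots,n$, Alice sends the first copy of $x_i$, and Bob replies with the first copy of $y_i$.
3. Alice sends $a$ and the second copy of $x$. Then Bob sends $b$ and the second copy of $y$.
4. Bob tests that he holds $|\alpha_a\rangle$, and Alice tests that she holds $|\beta_b\rangle$. A party outputs $a\oplus b$ if its test passes and aborts otherwise.

*Remark.* The protocol has $2n+2$ messages. In [14], the bits $a$ and $b$ are kept in superposition until the end, which does not change any probability. Honest parties do not react to each other's messages.

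### 2.1 The Barrier at Bias 1/4

**Problem 1 (Conjecture of [14]).** Does every commitment protocol have bias at least $1/4$?

**Problem 2 (Short Protocols).** Is there a simple explicit protocol with few messages, of any form, whose bias is below $1/4$?

**Connections to Classical Strategies.** A *classical strategy* $t(y\|x)$ for Bob draws each $y_i$ given $x_{\le i}$ and $y_{<i}$. A classical strategy $s(x,a\|y)$ for Alice draws each $x_i$ given $x_{<i}$ and $y_{<i}$, and finally draws $a$ given $x$ and $y$. The following characterization is due to [14, 15]. We include a proof in Appendix B.1.

**Proposition 1.** *For every commitment protocol and every $o\in\{0,1\}$,*
$$P_{A,o}=\max_s\ \frac12\sum_{a}\sum_y\beta_{a\oplus o}(y)\,F\big(\alpha_a,\ s(\cdot,a\|y)\big),\tag{1}$$
$$P_{B,o}=\max_t\ \frac12\sum_aF(\beta_{a\oplus o},\,q_a),\qquad q_a(y)=\sum_x\alpha_a(x)\,t(y\|x).\tag{2}$$

*Remark.* The two formulas differ because Alice opens first. Her messages must look honest for each $y$ separately, whereas Bob's need only look honest on average over $x$.

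## 3 Bias Certification Framework

We first present the decomposition and use it to settle Problem 1. We then turn to shorter protocols and to the lower bound.

### 3.1 Core Idea: Subpopulation Decomposition

Suppose that a flag $w$ partitions the sample space. Let $p(w),q(w)$ be the masses of part $w$ under two distributions, and let $p_w,q_w$ be the conditional distributions. The identity behind [8] is
$$\mathrm{Aff}(p,q)=\sum_w\sqrt{p(w)\,q(w)}\ \mathrm{Aff}(p_w,q_w).\tag{3}$$
It separates a cheater's choice of proportions from the attack inside each subpopulation. Inside each subpopulation, we will run the erasure commitment of [9, 16], which shows the committed bit with some probability and shows a blank $\perp$ otherwise.

**Definition 3 (Flagged Protocol).** Fix distributions $\pi$ on $[S]$ and $\theta$ on $[C]$ with full support. Fix positive numbers $\kappa_1,\dots,\kappa_S$ and $\lambda_1\le\dots\le\lambda_C$ such that
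$$u_{w,c}:=\kappa_w\lambda_c\in[1/2,1]\qquad\text{for all }w,c.$$
The flagged protocol is the commitment protocol with $n=C+1$ and the following distributions.

- Under $\alpha_a$, the string is $x=(w,e_1,\dots,e_C)$ with $w\sim\pi$. For a single independent $\zeta$ uniform on $[0,1]$, we set $e_j=a$ if $\zeta<2u_{w,j}-1$, and $e_j=\perp$ otherwise.
- Under $\beta_b$, the string is $y^{c,b}$ with $c\sim\theta$. Its first symbol is $c$. It answers $e_c$ with $b$, and every other $e_j$ with $\perp$.

Thus Alice's flag announces how fast she will leak her bit, and Bob's flag announces when he will show his.

**Theorem 1.** *Let $\bar u=\sum_{w,c}\pi_w\theta_cu_{w,c}$ and $g_{w,c}=\pi_w\theta_c\,(3/2-u_{w,c})$. For both outcomes $o$, the flagged protocol satisfies*
$$P_{B,o}=\bar u,\qquad P_{A,o}=\max_{k,r}\Big(\sum_{w=1}^S\sum_{c=1}^C\sqrt{g_{w,c}\,k_w\,r_c}\Big)^2,\tag{4}$$
*where $k$ and $r$ range over distributions on $[S]$ and $[C]$. The maximum is the square of the largest singular value of the matrix $N=(\sqrt{g_{w,c}})$. If neither $\kappa$ nor $\lambda$ is constant, then $P_{A,o}+P_{B,o}<3/2$.*

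*Proof sketch.* In subpopulation $(w,c)$, Bob guesses $a$ in time with probability $u_{w,c}$. Since this table is a product, $w$ does not affect his relative preference among the values of $c$. In the same subpopulation, Alice's best value is $3/2-u_{w,c}$. She must fix the proportions $k$ before she sees $c$, and Equation (3) then gives the product form in (4). The full proof is in Appendix B.2. ∎

**Implications.** Normalize $g$ to a distribution, and let $\rho$ be its Hellinger distance to the nearest product distribution. In the language of [8], this is the distance to the nearest fair base rate distribution. Then (4) reads
$$P_{A,o}=\big(3/2-P_{B,o}\big)\,(1-\rho^2)^2 .$$
With a single subpopulation, $\rho=0$, and we recover the known trade-off whose balanced point is $3/4$.

### 3.2 Certified Bias with Commitment Protocols

Two values for each flag are enough to answer Problem 1 in the negative.

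**Theorem 2.** *Take $S=C=2$ and*
$$\kappa=(1,\ 3/2),\qquad\lambda=(1/2,\ 2/3),\qquad\pi=(0.4295,\ 0.5705),\qquad\theta=(1/2,\ 1/2).$$
*The resulting commitment protocol has eight messages and bias less than $0.24973$.*

*Proof sketch.* The choice of $\pi$ puts Bob's value slightly below $3/4$. Alice's loss is the smaller eigenvalue of the $2\times2$ matrix $NN^{\mathsf T}$, and it is more than twice Bob's margin. The calculation is in Appendix B.3. ∎

This protocol has $n=3$, one round more than the largest protocols searched in [14].

### 3.3 Certified Bias with Adaptive Protocols

For Problem 2, honest parties may react to each other. The base rate of an outcome can then differ between subpopulations from the first message on, and we can apply Equation (3) once for each message.

**Definition 4 (Nested Protocol).** Let $\mu$ be a distribution on finitely many transcripts $m=(m_1,\dots,m_d)$ whose last symbol is a uniform bit. The parties send the symbols alternately. Conditional distributions on null events are fixed arbitrarily.

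1. For $i=1,\dots,d$, the sender of $m_i$ prepares $|\mu(\cdot\mid m_{<i})\rangle$, controlled on its own copies of $m_{<i}$, and sends one copy.
2. Each party measures its copy of $m_d$ and calls the result $o$. It then makes the two-outcome measurement that asks whether its copies form a transcript with $\mu(m)>0$.
3. For $i=d-1,\dots,1$, the sender of $m_i$ sends the other copy. Controlled on its own copies of $m_{<i}$, the receiver applies a unitary taking $|\mu(\cdot\mid m_{<i},o)\rangle$ to a fixed state $|0\rangle$, and tests for $|0\rangle$.

A party outputs $o$ if all of its tests pass, and aborts otherwise.

The protocol has $2d-1$ messages. Conditioning on $o$ always means conditioning on $m_d=o$.

**Lemma 1.** *Honest parties never abort in a nested protocol. A cheater who is the sender of the symbols with indices in $I$ obtains the outcome $o$ with probability at most*
$$\sum_{m:\ m_d=o,\ \mu(m)>0}\ \ \prod_{i\in I}\mu(m_i\mid m_{<i},o)\ \prod_{i\notin I}\mu(m_i\mid m_{<i}).\tag{5}$$

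*Proof sketch.* Each symbol splits the remaining executions into subpopulations. If the honest party sends it, the proportions are the honest ones. If the cheater sends it, optimizing the proportions in Equation (3) gives an average under the distribution conditioned on $o$. The full proof is in Appendix B.4. ∎

We apply the lemma to the following transcript, where $\tau=400/743$.

- Bob *proposes* $0$ or $1$, each with probability $\tau/2$, or sends $*$ with probability $1-\tau$.
- After a proposal $j$, Alice sends $j$ with probability $1/5$ and $\perp$ with probability $4/5$. After $*$, she sends a uniform bit.
- If Alice sent a bit, Bob repeats it. If she sent $\perp$, he sends $j$ with probability $3/4$ and $1-j$ with probability $1/4$.

**Theorem 3.** *(a) The nested protocol for this transcript has five messages and bias at most $184/743<0.24765$. (b) There is a nested protocol with seven messages and bias at most $393/1600=0.245625$.*

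*Proof sketch.* Given that a proposal is made, Equation (5) equals $24/25$ for the proposer and $17/32$ for the other party. These add up to less than $3/2$. Part (a) balances them against the branch $*$, and part (b) lets each party propose half of the time. The details are in Appendix B.5. ∎

### 3.4 Limits of Commitment Protocols

Since the conjecture fails, one may ask whether commitment protocols can approach Kitaev's bound. They cannot.

**Theorem 4.** *Let $P$ be the largest of the four cheating probabilities of a commitment protocol. Then*
$$4P-P^2-\ln(2P)\ \ge\ 2 .$$
*In particular, the bias exceeds $0.2225$.*

*Proof sketch.* Dualizing (1) and (2) turns cheating into a classical game with unbounded payoffs. We cap the payoffs at a level $K$, apply a version of the classical inequality of [7], and average over $K$. The full proof is in Appendix B.6. ∎

## 4 Numerical Evaluation

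The table collects the bounds. Each entry comes from a closed formula, and none depends on a numerical solver.

| Protocol | Messages | Bound on $P_{A,o}$ | Bound on $P_{B,o}$ | Bound on bias |
|---|---|---|---|---|
| Previous short protocols [2, 16] | 3 | $0.75$ | $0.75$ | $0.25$ |
| Commitment protocol, Thm. 2 | 8 | $0.74971$ | $0.74973$ | $0.24973$ |
| Nested protocol, Thm. 3(a) | 5 | $0.74765$ | $0.74765$ | $0.24765$ |
| Nested protocol, Thm. 3(b) | 7 | $0.745625$ | $0.745625$ | $0.245625$ |

The improvements over $1/4$ are small, but all three protocols pass the threshold of $0.2499$ used in the search of [14]. The infimum of the bias over commitment protocols was known to lie between $0.2071$ and $0.25$. It is now known to lie between $0.2225$ and $0.24973$.

## 5 Conclusion

In this paper, we disprove the conjecture that commitment protocols have bias at least $1/4$. The improvement is governed exactly by the Hellinger distance from a table of cheating probabilities to the product distributions. We also show that five messages suffice to go below $1/4$, and that commitment protocols stay uniformly away from Kitaev's bound. We do not determine the exact infimum for the family, or whether the conjecture holds for $n\le2$.

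## References

[1] D. Aharonov, A. Ta-Shma, U. Vazirani, and A. Yao. Quantum bit escrow. *STOC*, 2000.

[2] A. Ambainis. A new protocol and lower bounds for quantum coin flipping. *STOC*, 2001; *J. Comput. Syst. Sci.*, 68(2), 2004.

[3] A. S. Arora, J. Roland, and S. Weis. Quantum weak coin flipping. *STOC*, 2019.

[4] A. S. Arora, J. Roland, and C. Vlachou. Analytic quantum weak coin flipping protocols with arbitrarily small bias. *SODA*, 2021.

[5] M. Blum. Coin flipping by telephone. *CRYPTO*, 1981.

[6] A. Chailloux and I. Kerenidis. Optimal quantum strong coin flipping. *FOCS*, 2009.

[7] E. Hänggi and J. Wullschleger. Tight bounds for classical and quantum coin flipping. *TCC*, 2011.

[8] M. Kang, L. Li, M. Weber, Y. Liu, C. Zhang, and B. Li. Certifying some distributional fairness with subpopulation decomposition. *NeurIPS*, 2022. arXiv:2205.15494.

[9] I. Kerenidis and A. Nayak. Weak coin flipping with small bias. *Inf. Process. Lett.*, 89(3), 2004.

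[10] A. Kitaev. Quantum coin-flipping. Talk at *QIP*, 2003.

[11] C. A. Miller. The impossibility of efficient quantum weak coin flipping. *STOC*, 2020.

[12] C. Mochon. Large family of quantum weak coin-flipping protocols. *Phys. Rev. A*, 72:022341, 2005.

[13] C. Mochon. Quantum weak coin flipping with arbitrarily small bias. arXiv:0711.4114, 2007.

[14] A. Nayak, J. Sikora, and L. Tunçel. A search for quantum coin-flipping protocols using optimization techniques. *Math. Program.*, 156, 2016. arXiv:1403.0505.

[15] A. Nayak, J. Sikora, and L. Tunçel. Quantum and classical coin-flipping protocols based on bit-commitment and their point games. arXiv:1504.04217, 2015.

[16] R. W. Spekkens and T. Rudolph. Degrees of concealment and bindingness in quantum bit commitment protocols. *Phys. Rev. A*, 65:012310, 2001.

# Appendices

## A Omitted Background

We use three standard facts. Throughout, $p$ is a distribution and $q$ is a nonnegative vector.

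**(F1) Monotonicity.** $\mathrm{Aff}(p,q)$ does not decrease if we increase entries of $q$, or if we replace both vectors by their marginals on some coordinates. The second claim is the Cauchy–Schwarz inequality.

**(F2) Dual form.** We have
$$F(p,q)=\inf\Big\{\sum_xq(x)v(x)\ :\ v>0,\ \sum_x\frac{p(x)}{v(x)}\le1\Big\}.$$
Cauchy–Schwarz shows that $F(p,q)$ is at most the infimum. If $p$ and $q$ are positive vectors, then $v=\mathrm{Aff}(p,q)\sqrt{p/q}$ gives equality. In general, use this choice for $p+\delta$ and $q+\delta$, and let $\delta\to0$.

**(F3) Passing a test.** Consider a possibly subnormalized state $\sum_x|x\rangle|\xi_x\rangle$. Here the first register is the first copy of $x$, and $|\xi_x\rangle$ covers the second copy and everything else. The probability of passing the test for $|p\rangle$ is at most
$$\Big(\sum_x\sqrt{p(x)}\,\|\xi_x\|\Big)^2 .$$
Indeed, the projected vector is $\sum_x\sqrt{p(x)}\,(\langle x|\otimes\mathbb 1)|\xi_x\rangle$, and the triangle inequality applies.

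We may assume that a cheater keeps a purification of its state and acts by unitaries.

## B Proofs of Main Results

### B.1 Proof of Proposition 1

**(1) Cheating Alice.** Bob keeps his second copy of $y$ until after Alice's last message, and his test does not involve it. His output distribution is therefore unchanged if he measures that copy at the start. He then sends a classical string $y\sim\beta_b$.

Given $y$, let $s(x,a\|y)$ be the probability of seeing $(x,a)$ if we measure the first copy of $x$ and the announced bit. It does not depend on $b$. Bob receives $x_1,\dots,x_i$ before he sends $y_i$ and leaves them untouched, so their marginal depends only on $y_{<i}$. Hence $s$ is a classical strategy. Bob outputs $o$ only if $a=b\oplus o$ and the test for $|\alpha_a\rangle$ passes. By (F3), the right side of (1) is an upper bound.

Conversely, Alice can measure Bob's messages and run $s$ coherently. This delivers $\sum_{x,a}\sqrt{s(x,a\|y)}\,|x\rangle|x\rangle|a\rangle$ to Bob and attains the bound.

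**(2) Cheating Bob.** Fix $a$, and let $q_a$ be the distribution obtained by measuring the first copy of $y$, which Alice holds. It is determined before Alice opens. To compute it, we may therefore measure her second copy of $x$ at the start. As in part (1), this gives $q_a=\sum_x\alpha_a(x)\,t(\cdot\|x)$ for a classical strategy $t$ that does not depend on $a$. By (F3), the right side of (2) is an upper bound.

Conversely, let Bob run $t$ coherently. After Alice opens, the state is $\sum_y\sqrt{q_a(y)}\,|y\rangle|y\rangle|\gamma_{a,y}\rangle$. Here $|\gamma_{a,y}\rangle$ is a unit vector on the two copies of $x$, both now held by Bob. Controlled on $a$ and on his copy of $y$, he maps it to a fixed vector. He then announces $b=a\oplus o$, sends his copy of $y$, and attains the bound. ∎

### B.2 Proof of Theorem 1

The proof has three parts: (1) Bob's value, (2) Alice's value, and (3) the strict inequality. Write $\bar\kappa=\sum_w\pi_w\kappa_w$ and $\bar\lambda=\sum_c\theta_c\lambda_c$, so that $\bar u=\bar\kappa\bar\lambda$. Also write
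$$p_{w,c}=2u_{w,c}-1,\qquad f_{w,c}=1-p_{w,c}/2=3/2-u_{w,c}.$$

**(1) Bob's value.** Fix a classical strategy, and let $t(c\mid w)$ be the distribution of its first symbol. By Cauchy–Schwarz,
$$F(\beta_{a\oplus o},q_a)=\Big(\sum_c\sqrt{\theta_c\,q_a(y^{c,a\oplus o})}\Big)^2\le\bar\lambda\sum_c\frac{q_a(y^{c,a\oplus o})}{\lambda_c}.\tag{6}$$

To produce $y^{c,a\oplus o}$, Bob must choose $c$ knowing only $w$, and must later answer $e_c$ with $a\oplus o$. If $e_c=\perp$, then all earlier $e_j$ are also $\perp$, because $\lambda$ is nondecreasing. In that case his view is independent of $a$. For uniform $a$, he is therefore right with probability at most $p_{w,c}+(1-p_{w,c})/2=\kappa_w\lambda_c$. This gives
$$\frac12\sum_aq_a(y^{c,a\oplus o})\le\lambda_c\sum_w\pi_w\kappa_w\,t(c\mid w).$$
Average (6) over $a$ and use $\sum_ct(c\mid w)=1$. The result is $P_{B,o}\le\bar\kappa\bar\lambda$.

For equality, let Bob ignore $w$ and choose $c$ with probability $\theta_c\lambda_c/\bar\lambda$. He answers $e_c$ with $e_c\oplus o$ if $e_c$ is a bit, and with a uniform bit otherwise. His other answers are $\perp$. Then $q_a(y^{c,a\oplus o})=\theta_c\lambda_c^2\bar\kappa/\bar\lambda$ for both $a$, and his value is $\bar\kappa\bar\lambda$.

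**(2) Alice's value.** Fix a classical strategy $s$. Let $k$ be the distribution of its first symbol. Let $\sigma_{w,c}$ be the distribution of $e_c$ given $w$ when Bob's flag is $c$. It does not depend on $b$, since Bob sends only $c$ and blanks before $e_c$.

The marginal of $s(\cdot,a\|y^{c,b})$ on $(w,e_c)$ is entrywise at most $k_w\sigma_{w,c}(e_c)$. By (F1) and Equation (3),
$$\mathrm{Aff}\big(\alpha_a,s(\cdot,a\|y^{c,b})\big)\le\sum_w\sqrt{\pi_wk_w}\ A_{w,c,a},$$
where
$$A_{w,c,a}=\sqrt{p_{w,c}\,\sigma_{w,c}(a)}+\sqrt{(1-p_{w,c})\,\sigma_{w,c}(\perp)} .$$
Since $p_{w,c}/2+(1-p_{w,c})=f_{w,c}$, Cauchy–Schwarz gives
$$A_{w,c,a}^2\le f_{w,c}\big(2\sigma_{w,c}(a)+\sigma_{w,c}(\perp)\big),\qquad\text{and so}\qquad\frac12\sum_aA_{w,c,a}^2\le f_{w,c}.$$
We insert this into (1) and apply Minkowski's inequality to the average over $a$:
$$P_{A,o}\le\max_k\sum_c\theta_c\Big(\sum_w\sqrt{\pi_wk_wf_{w,c}}\Big)^2=\max_k\sum_c\Big(\sum_w\sqrt{g_{w,c}k_w}\Big)^2.\tag{7}$$

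For equality, let Alice draw $w$ from a maximizing $k$. After seeing $c$, she proceeds as follows, with $p=p_{w,c}$ and $f=f_{w,c}$.

- For each $a\in\{0,1\}$, with probability $p/(4f)$, she follows $\alpha_a$ conditioned on $w$ and $e_c=a$, and announces $a$.
- With probability $(1-p)/f$, she sends blanks up to and including $e_c$, and learns $b$. She sets $a=b\oplus o$, follows $\alpha_a$ conditioned on $w$ and $e_c=\perp$, and announces $a$.

These probabilities add up to one. For $a=b\oplus o$, the affinity inside subpopulation $w$ is $(p/2+1-p)/\sqrt f=\sqrt f$. Hence (7) is an equality.

By Cauchy–Schwarz, $\sum_c\ell_c^2=\max_r(\sum_c\ell_c\sqrt{r_c})^2$ for every nonnegative vector $\ell$. This turns (7) into (4). Since $N$ has nonnegative entries, its largest singular value is attained on nonnegative unit vectors, which are exactly the vectors $\sqrt k$ and $\sqrt r$.

**(3) Strict inequality.** The squared singular values of $N$ add up to $\sum_{w,c}g_{w,c}=3/2-\bar u$. So $P_{A,o}+P_{B,o}<3/2$ unless $N$ has rank one. If $N$ has rank one, then so does the table $(f_{w,c})$. But
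$$f_{w,c}f_{w',c'}-f_{w,c'}f_{w',c}=-\tfrac32(\kappa_w-\kappa_{w'})(\lambda_c-\lambda_{c'}),$$
and one of these minors is nonzero when neither $\kappa$ nor $\lambda$ is constant. ∎

### B.3 Proof of Theorem 2

The two tables are
$$(u_{w,c})=\begin{pmatrix}1/2&2/3\\3/4&1\end{pmatrix},\qquad(f_{w,c})=\begin{pmatrix}1&5/6\\3/4&1/2\end{pmatrix},$$
so the parameters satisfy Def. 3. By Thm. 1,
$$P_{B,o}=1.28525\cdot\tfrac7{12}=0.7497291\ldots<0.74973 .$$
The matrix $NN^{\mathsf T}$ has trace $T=3/2-P_{B,o}<0.750271$. Its determinant is
$$D=\frac{\pi_1\pi_2}{4}\Big(\sqrt{\tfrac12}-\sqrt{\tfrac58}\Big)^2=\frac{\pi_1\pi_2\,(9-4\sqrt5)}{32}.$$
We have $\pi_1\pi_2>0.245$ and $9-4\sqrt5=1/(9+4\sqrt5)>1/18$, so $D>0.000425$. The smaller eigenvalue is at least $D/T>0.000566$. The larger eigenvalue is $P_{A,o}$, and therefore
$$P_{A,o}<0.750271-0.000566=0.749705 .$$
All four cheating probabilities are below $0.74973$. ∎

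### B.4 Proof of Lemma 1

**(1) Honest parties.** After step 2, the parties share a uniform bit $o$, and the remaining state is $\sum\sqrt{\mu(m_{<d}\mid o)}\,|m_{<d}\rangle|m_{<d}\rangle$. Suppose that before $m_i$ is opened, the state is $\sum\sqrt{\mu(m_{\le i}\mid o)}\,|m_{\le i}\rangle|m_{\le i}\rangle$. For each value of $m_{<i}$, the two copies of $m_i$ are in the state $|\mu(\cdot\mid m_{<i},o)\rangle$. The receiver's unitary maps them to $|0\rangle$. The test passes and leaves a state of the same form with $i-1$ in place of $i$.

**(2) One cheater.** Fix $o$. For a prefix $h=m_{<i}$, let $\Pi_h$ be the part of the honest party's program that runs from the sending of $m_i$ through its opening, with its copies of the earlier symbols set to $h$. For $i=d$, this part ends with step 2. Let $V(h)$ be the supremum, over all strategies and initial states of the cheater, of the probability that $\Pi_h$ yields $o$ and passes its tests. We must bound $V$ at the empty prefix.

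If $\mu(h,o)=0$, the test in step 2 gives $V(h)=0$. Assume from now on that $\mu(h,o)>0$. For $i=d$, we have $V(h)\le\mu(o\mid h)$ if the honest party sends $m_d$, and $V(h)\le1=\mu(o\mid h,o)$ otherwise.

Let $i<d$. Just after $m_i$ is sent, write the state as $\sum_w|w\rangle|\xi_w\rangle$. The first register is the honest party's copy of $m_i$, and $|\xi_w\rangle$ belongs to the cheater. Put $k_w=\|\xi_w\|^2$, so that $\sum_wk_w=1$.

Until $m_i$ is opened, the honest party uses the first register only as a control, and on branch $w$ it runs $\Pi_{hw}$. Project on the event that this inner part yields $o$ and passes its tests. The state becomes
$$\sum_w|w\rangle|\xi'_w\rangle\qquad\text{with}\qquad\|\xi'_w\|^2\le k_wV(hw).$$

- If the honest party sent $m_i$, then $k_w=\mu(w\mid h)$. Hence $V(h)\le\sum_w\mu(w\mid h)\,V(hw)$.
- If the cheater sent $m_i$, the honest party now tests for $|\mu(\cdot\mid h,o)\rangle$. The cheater's operations do not change the norms $\|\xi'_w\|$. By (F3) and Cauchy–Schwarz,
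$$V(h)\le\max_k\Big(\sum_w\sqrt{\mu(w\mid h,o)\,k_w\,V(hw)}\Big)^2=\sum_w\mu(w\mid h,o)\,V(hw).$$

Unrolling this recursion gives (5). ∎

### B.5 Proof of Theorem 3

**(a)** Fix $o$ and write $\bar o=1-o$. Four transcripts of positive probability end in $o$. We list their probabilities and their terms in (5).

| Transcript | $\mu(m)$ | Term for cheating Alice | Term for cheating Bob |
|---|---|---|---|
| $(o,o,o)$ | $\tau/10$ | $\frac\tau2\cdot\frac14\cdot1$ | $\frac{4\tau}5\cdot\frac15\cdot1$ |
| $(o,\perp,o)$ | $3\tau/10$ | $\frac\tau2\cdot\frac34\cdot\frac34$ | $\frac{4\tau}5\cdot\frac45\cdot1$ |
| $(\bar o,\perp,o)$ | $\tau/10$ | $\frac\tau2\cdot1\cdot\frac14$ | $\frac\tau5\cdot\frac45\cdot1$ |
| $(*,o,o)$ | $(1-\tau)/2$ | $(1-\tau)\cdot1\cdot1$ | $(1-\tau)\cdot\frac12\cdot1$ |

The second column adds up to $1/2$, so the last symbol is uniform. Lemma 1 gives
$$P_{A,o}\le\tfrac{17}{32}\,\tau+(1-\tau),\qquad P_{B,o}\le\tfrac{24}{25}\,\tau+\tfrac12(1-\tau).$$
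At $\tau=400/743$, both bounds equal $1/2+184/743$.

**(b)** Take $d=4$ and $\tau=1/2$. If Bob proposes a bit, the first three symbols are as in part (a), and Alice repeats the third as $m_4$. If Bob sends $*$, then Alice proposes a uniform bit, and the last two symbols follow the rules of part (a) with the roles exchanged.

A repeated symbol contributes a factor of one to (5). Also, $*$ has probability $1/2$ both with and without conditioning on $o$. The first three rows of the table therefore apply to each half of the protocol. Each party's bound is
$$\tfrac12\cdot\tfrac{17}{32}+\tfrac12\cdot\tfrac{24}{25}=\tfrac12+\tfrac{393}{1600}.\qquad∎$$

### B.6 Proof of Theorem 4

**High-Level Illustration.** We attach four game values to each node of the classical transcript tree, one for each party and outcome. We then exhibit a potential whose value at the root is at least its average over the leaves. The root is controlled by $P$, and the leaves by the dual constraints in (F2).

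*Proof.* Honest play shows that $P\ge1/2$, and the claim is clear for $P=1$. Assume $P<1$, and fix $P'\in(P,1]$.

**(1) Dual weights.** Substitute (F2) into (1) and (2). The classical strategies form compact convex sets, the admissible weights form convex sets, and the objectives are bilinear. By Sion's minimax theorem, for each $o$ there are positive weights $v^o_a(y)$ and $z^o_{a,y}(x)$ with
$$\sum_y\frac{\beta_{a\oplus o}(y)}{v^o_a(y)}\le1\quad\text{for all }a,\qquad\sum_x\frac{\alpha_a(x)}{z^o_{a,y}(x)}\le1\quad\text{for all }a,y,\tag{8}$$
such that all classical strategies $t$ and $s$ satisfy
$$\frac12\sum_{a,x,y}\alpha_a(x)\,t(y\|x)\,v^o_a(y)\le P',\qquad\frac12\sum_{a,x,y}\beta_{a\oplus o}(y)\,s(x,a\|y)\,z^o_{a,y}(x)\le P'.\tag{9}$$

**(2) Game values.** Consider the tree of transcripts $(x_1,y_1,\dots,x_n,y_n,a,b)$ with positive honest probability $\frac14\alpha_a(x)\beta_b(y)$. At a leaf, set
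$$U_o=v^o_a(y)\,\mathbf 1[a\oplus b=o],\qquad W_o=z^o_{a,y}(x)\,\mathbf 1[a\oplus b=o].$$
At a node where Alice moves, let $U_o$ be the honest average over the children, and let $W_o$ be the maximum over the children. At a node where Bob moves, exchange these two rules.

At the root, $U_o$ is the expected payoff of a classical strategy of Bob against an honest Alice. Likewise, $W_o$ is the expected payoff of a classical strategy of Alice against an honest Bob. By (9), all four root values are at most $P'$.

**(3) The potential.** For $K\ge1$, put $\bar U_o=\min\{U_o,K\}$ and $\bar W_o=\min\{W_o,K\}$, and define
$$\Psi_K(U,W)=\bar U_0\bar W_0+\bar U_1\bar W_1-(\bar U_0+\bar U_1-K)_+\,(\bar W_0+\bar W_1-K)_+ .$$
For fixed $\bar W$, this is concave in $\bar U$. It is also nondecreasing in each $\bar U_o$, because $(\bar W_0+\bar W_1-K)_+\le\min\{\bar W_0,\bar W_1\}$. Capping is concave and nondecreasing, so $\Psi_K$ is concave and nondecreasing in $U$. By symmetry, the same holds in $W$.

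At a node where Alice moves, let $(U',W')$ be the values at an honestly drawn child. Then
$$\Psi_K(U,W)\ge\mathbb E\,\Psi_K(U',W)\ge\mathbb E\,\Psi_K(U',W').$$
Bob's nodes are symmetric. So the potential at the root is at least its honest average over the leaves.

At a leaf, let $v$ and $z$ denote the nonzero entries of $U$ and $W$. There $\Psi_K=\min\{v,K\}\min\{z,K\}$. Using monotonicity at the root, we obtain
$$2P'^2-(2P'-K)_+^2\ \ge\ \mathbb E\big[\min\{v,K\}\min\{z,K\}\big].\tag{10}$$

**(4) Averaging over the cap.** Let $K$ have density $2K^{-3}$ on $[1,\infty)$, and put $\psi(v)=\mathbb E_K\min\{v,K\}$. Then $\psi(v)=v$ for $v\le1$, and $\psi(v)=2-1/v$ for $v\ge1$. In both cases, $\psi(v)\ge2-1/v$.

The two capped quantities in (10) are nondecreasing in $K$. By Chebyshev's association inequality, the average of the right side over $K$ is at least $\mathbb E[\psi(v)\psi(z)]$.

Given $(a,b,y)$, the value $v$ is fixed and $x\sim\alpha_a$. By (8), the conditional mean of $\psi(z)$ is at least one. Given $(a,b)$, we have $y\sim\beta_b$, so (8) also gives $\mathbb E\,\psi(v)\ge1$. Since $\psi\ge0$, it follows that $\mathbb E[\psi(v)\psi(z)]\ge1$.

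For the left side of (10), write $L=2P'$. Then
$$\int_1^L2K^{-3}(L-K)^2\,dK=L^2-4L+3+2\ln L .$$
The averaged inequality is therefore $4L-L^2/2-2\ln L\ge4$. Letting $P'$ decrease to $P$ gives $4P-P^2-\ln(2P)\ge2$.

**(5) The numerical bound.** The function $4P-P^2-\ln(2P)$ has derivative $4-2P-1/P\ge1$ on $[1/2,1]$. Since $\ln1.445>0.368$, its value at $P=0.7225$ is less than
$$2.89-0.52200625-0.368<2 .$$
Hence $P>0.7225$. ∎
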